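# Choosing Among Many Actions by Watching One Price

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal must choose one of $n$ actions, and she can observe only the price of a single unconditional contract on her success. Othman and Sandholm showed that such a price can defeat itself. We show that it suffices for a nearly optimal choice in every equilibrium, provided the principal can commit to making random announcements and reading the price repeatedly.

Suppose that traders know the success probabilities and that each price is within $\delta$ of the contract's value. We consider rules that are continuous in prices, and we judge each by its worst equilibrium, allowing payoff-irrelevant public signals. For $\delta=0$ we determine the optimal regret to within one reading. It has a sharp threshold at $\ln n$ readings. For $0<\delta\le 1/2$ and $T\ge 20\log_2(n/\delta)$ readings, the optimal regret is

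$$\Theta\left(\min\left\{1,\ \delta+\frac{\delta\log n}{\log(T/\log n)}\right\}\right).$$

The upper bound also holds when prices are set by first-price auctions with tick size $\delta$ among informed strategic buyers who each bid once. Finally, we give a rule that tolerates arbitrary news between readings. For small $\delta>0$ it loses $O(\sqrt\delta\,\log(1/\delta)\log n)$ against the action that the market initially considers best.

**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Decision Markets, Direct Elicitation, Feedback Effects, Implementation, Prediction Markets

## 1. INTRODUCTION

Many organizations can already see a price that measures their prospects. A company has a share price, and a project may have an internal market on whether it will meet its target. Few can see a separate price for every plan they might adopt. The standard decision market requires exactly that, and when plans are combinations of projects it requires exponentially many prices.

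Othman and Sandholm [2010] asked whether one unconditional price could guide the decision. They called this design *direct elicitation*, and they found an obstacle. If a low price prompts the principal to rescue the project and a high price lets her relax, then a trade in either direction makes itself unprofitable. There is also a second obstacle. A low price may lead to a bad action, which then justifies the low price. A principal who does not know which action is good seems unable to escape such an equilibrium.

We show that she can escape it. She announces a tentative decision at random, reads the price, narrows her options according to what she sees, and repeats. Our rules arrange that a price which is too low would make the contract worth more than that price. The self-defeating feedback thus becomes the means of removing bad equilibria. The principal must be able to commit to a randomized rule. She needs no prior over the success probabilities, no conditional contracts, and no messages from traders.

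We begin with markets in which traders know the success probabilities and prices are exact. There, about $\ln n$ readings are sufficient, and we prove that no continuous rule can improve on ours by more than one reading in its worst equilibrium. Thirty readings select among a million actions with regret below $0.001$.

We then allow each price to be wrong by up to $\delta$, as it might be inside a bid-ask spread. For $T\ge20\log_2(n/\delta)$ we find the optimal regret of continuous rules up to a constant factor. With enough readings it is $O(\delta)$, whatever the number of actions. The same construction handles combinatorial decisions, which Othman and Sandholm list as an open direction. The principal can select at most $k$ of $c$ projects, with arbitrary interactions among them, with regret $O(k\delta)$ after $O(c+\log(1/\delta))$ readings.

We close with two other market models. In one, short-lived buyers bid strategically and understand their effect on the decision. In the other, traders keep learning while the principal deliberates.

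## 2. DECIDING FROM A SINGLE PRICE

In this section we set up the model and determine how many readings a frictionless market requires.

### 2.1 Setting and prior work

There are $n\ge2$ actions. Action $a$ achieves the principal's goal with probability $p_a\in[0,1]$, and $p^*=\max_a p_a$. Traders know the vector $\mathbf p$ and the principal does not. One contract is traded, which pays 1 if the goal is achieved.

*Definition 1.* A *rule* with $T$ readings runs in rounds $t=1,\dots,T$. In round $t$ the principal draws an announcement $\sigma_t$ from a finite set, with probabilities $\kappa(\cdot\mid h_{t-1})$, and then reads a price $P_t\in[0,1]$. Here $h_t=(\sigma_1,P_1,\dots,\sigma_t,P_t)$. At the end she draws her action $A$ with probabilities $\kappa(\cdot\mid h_T)$. All these probabilities are continuous functions of the prices.

*Definition 2.* A *$\delta$-equilibrium* of a rule at $\mathbf p$ is a probability space carrying announcements, prices, an action, and a filtration $(\mathcal F_t)$, such that:

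1. $h_t$ is $\mathcal F_t$-measurable.
2. Given $\mathcal F_{t-1}$, the announcement $\sigma_t$ has law $\kappa(\cdot\mid h_{t-1})$. Given $\mathcal F_T$, the action has law $\kappa(\cdot\mid h_T)$.
3. The *value* $V_t=\mathbb E[p_A\mid\mathcal F_t]$ satisfies $|P_t-V_t|\le\delta$ almost surely.

Its *success probability* is $\mathbb E[p_A]$.

Condition 3 says that a price-taking trader cannot expect to gain more than $\delta$ by buying or selling one contract. Within that band, prices may be chosen adversarially. The filtration may contain public signals unrelated to payoffs, on which traders can coordinate. Our guarantees hold in spite of such signals, and the lower bounds of Theorems 2 and 4 use them.

*Definition 3.* The *regret* of a rule is the supremum of $p^*-\mathbb E[p_A]$ over all $\mathbf p$ and all $\delta$-equilibria. We write $R(n,T,\delta)$ for the infimum of the regret over rules with $T$ readings.

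Work after Othman and Sandholm has mostly asked experts for richer reports. Chen et al. [2014] obtain strictly proper decision markets by eliciting a forecast for every action and giving every action positive probability. Hudson [2025] dispenses with the randomization by having equally informed experts compete, again with conditional forecasts. Oesterheld and Conitzer [2020] have an expert name an action and pay her with shares in the outcome. In all of these the principal designs the reports and the payments. In our setting she designs only her own response to a price.

The difficulty of responding to a price that anticipates the response is well known in economics [Bernanke and Woodford, 1997, Bond et al., 2010]. The closest work is that of Valenzuela-Stookey and Poggi [2021], who characterize what a committed principal can implement by conditioning on a market outcome, with attention to multiple equilibria. Reinstein and Song [2019] study a policymaker who floats a proposal and commits to pursue it sometimes against the market's advice. Oesterheld et al. [2023] study self-fulfilling forecasts when the feedback is given. We know of no earlier bounds on how many readings of one price are needed to choose among many actions without a prior, or on what mispricing then costs.

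Three general ideas behind our arguments are borrowed. Repeated trade in a few securities can replace many contingent contracts [Duffie and Huang, 1985]. A small chance of a consequential choice can start an unraveling of bad equilibria [Abreu and Matsushima, 1992]. Public signals make sets of continuation values convex [Harris et al., 1995].

### 2.2 Why announcements matter

Continuity ensures that no guarantee in this paper holds vacuously.

**LEMMA 1.** *Every rule has a $0$-equilibrium, and hence a $\delta$-equilibrium, at every $\mathbf p$.*

PROOF. Assign a price to each of the finitely many announcement sequences of lengths $1,\dots,T$. Averaging backward from the final action then assigns each sequence a value in $[0,1]$. The map from prices to values is continuous, so it has a fixed point by Brouwer's theorem. A fixed point is a $0$-equilibrium. ■

Let $\mathbf 1_a$ be the vector under which action $a$ surely succeeds and all others surely fail. In its worst equilibrium, the original direct elicitation design does no better than a blind guess.

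**THEOREM 1.** *Suppose a rule has one reading and only one possible announcement. Then at some $\mathbf 1_a$ it has a $0$-equilibrium with success probability at most $1/n$.*

PROOF. At the price $1/n$, some action $a$ is taken with probability at most $1/n$. The continuous map $x\mapsto\kappa(a\mid x)$ therefore has a fixed point in $[0,1/n]$. This is an equilibrium at $\mathbf 1_a$. ■

More readings do not help a principal who never randomizes. If every price is zero she takes some fixed action, and those prices are correct whenever that action surely fails. One coin toss changes the picture.

**EXAMPLE 1.** *There are two actions. One surely succeeds and the other surely fails, and $\delta=0$. The principal names a front-runner at random and reads the price. If it is at least .49, she takes the front-runner. If it is at most .48, she chooses by a fresh coin toss. In between she interpolates.*

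*Suppose the front-runner is good. The contract is then worth at least .5 at any price, so the price is at least .5 and the front-runner is taken. Suppose it is bad. A price above .49 makes the contract worthless, and a price below .48 makes it worth .5. So the price, and with it the success probability, lies in $[.48,.49]$. Every equilibrium succeeds with probability at least .74.*

The second case is the self-defeating situation of Othman and Sandholm. It puts a floor under the principal's prospects when she has guessed wrong, while she keeps the full benefit of guessing right.

### 2.3 A general impossibility result

We now bound what any rule can gain in this way. The next lemma constructs bad equilibria. We write $g=(h,\sigma)$ for a history that ends with an announcement, and $(g,x)$ for its extension by the price $x$.

**LEMMA 2.** *Fix a rule, $\mathbf p$, and $\delta\ge0$. There are numbers $w(h),w(g)\in[0,1]$, defined for all histories, with the following properties.*

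*(a) After the last reading, $w(h)=\sum_a\kappa(a\mid h)p_a$. Earlier, $w(h)=\sum_\sigma\kappa(\sigma\mid h)\,w(h,\sigma)$.*

*(b) If $w(g,x)\le x+\delta$, then $w(g)\le\max\{w(g,x),\,x-\delta\}$.*

*(c) Some $\delta$-equilibrium has success probability $w(\emptyset)$.*

PROOF. We use a crossing principle. Let $I(x)\subseteq[0,1]$ be nonempty compact intervals with closed graph on $[x_0,x_1]$, and let $f$ be continuous. If $\max I(x_0)\ge f(x_0)$ and $\min I(x_1)\le f(x_1)$, then $f(x)\in I(x)$ for some $x$. Indeed, the sets $\{\max I\ge f\}$ and $\{\min I\le f\}$ are closed and nonempty and cover $[x_0,x_1]$, so they intersect.

After the last reading, let $I(h)=\{\sum_a\kappa(a\mid h)p_a\}$. Working backward, define

$$I(g)=\operatorname{conv}\bigcup_{x\in[0,1]}\big(I(g,x)\cap[x-\delta,x+\delta]\big),\qquad I(h)=\sum_\sigma\kappa(\sigma\mid h)\,I(h,\sigma).$$

By induction, these sets are nonempty compact intervals with closed graph in the prices. Nonemptiness follows from the crossing principle with $f(x)=x$. Closedness is preserved because the prices and values range over compact sets and $\kappa$ is continuous. Let $w=\min I$. Then (a) holds.

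For (b), suppose first that $w(g,x)\ge x-\delta$. Then $w(g,x)\in I(g)$, so $w(g)\le w(g,x)$. Otherwise $x>\delta$, and we apply the crossing principle on $[\delta,x]$ with $f(x')=x'-\delta$. It gives $x'\le x$ with $x'-\delta\in I(g,x')$. Hence $w(g)\le x-\delta$.

For (c), start from $w(\emptyset)$ and move forward. Given $v\in I(h)$, choose numbers $v_\sigma\in I(h,\sigma)$ whose $\kappa$-average is $v$. After $\sigma$ is announced, let a public signal select one of two pairs $(x,v')$ with $v'\in I(h,\sigma,x)$ and $|v'-x|\le\delta$, in such a way that $v'$ has mean $v_\sigma$. The price is $x$, and we continue from $v'$. The selected numbers form a martingale ending at $\mathbb E[p_A\mid\mathcal F_T]$, so they equal the values $V_t$. ■

The answer is expressed through a Markov chain. Let $K_0=j$, and let $K_{s+1}$ be uniform on $\{1,\dots,K_s\}$. Put $\rho_s(j)=\Pr[K_s=1]$. Then $\rho_1(j)=1/j$ and

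$$\rho_{s+1}(j)=\frac1j\sum_{i=1}^j\rho_s(i).\tag{1}$$

**THEOREM 2.** *Every rule with $T$ readings has, at some $\mathbf 1_a$, a $0$-equilibrium with success probability at most $\rho_{T+1}(n)$.*

PROOF. Let $w^a$ be given by Lemma 2 for $\mathbf 1_a$ and $\delta=0$. We claim that if $r$ readings remain after $h$, then every set $B$ of $j$ actions satisfies

$$\frac1j\sum_{a\in B}w^a(h)\le\rho_{r+1}(j).$$

For $r=0$ this holds because $w^a(h)=\kappa(a\mid h)$.

Let $r\ge1$ and $g=(h,\sigma)$. Consider the $i$ actions in $B$ with the largest $w^a(g)$, and put $x=\rho_r(i)$. By the claim at $(g,x)$, one of them has $w^a(g,x)\le x$. By Lemma 2(b), that action has $w^a(g)\le x$. So the $i$th largest of the numbers $w^a(g)$, $a\in B$, is at most $\rho_r(i)$. Averaging over $i$ by (1), and then over $\sigma$, proves the claim.

Now take $h=\emptyset$, let $B$ contain all actions, and apply Lemma 2(c). ■

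This is not a bound on communication, since one exact price could encode the best action in its digits. The readings are needed to rule out prices that are correct and uninformative.

### 2.4 The shuffle-and-cut rule

The last proof suggests its own converse. The principal should order the actions at random and arrange that a good action in position $i$ is worth as much as if only $i$ candidates remained.

Fix a small $\eta>0$, and throughout the paper put

$$\lambda=2\delta+\eta.$$

Each use of $U$ denotes a fresh private draw, uniform on $[0,\eta]$. Its only purpose is to make our rules continuous. Let $H_j$ be the $j$th harmonic number, with $H_0=0$. For a *target* $m\ge0$, define

$$\theta_s(j)=m\rho_s(j)-\lambda H_{j-1}.$$

*Definition 4.* The *shuffle-and-cut rule* proceeds as follows.

1. Read $P_1$ after an empty announcement. Choose $m$ so that $\theta_T(n)=P_1+\delta+\eta$. All actions are candidates.
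2. For $t=2,\dots,T$, announce a uniformly random ordering of the candidates and read $P_t$. Put $s=T+1-t$. Let $J$ be the largest position $j\ge2$ in the ordering with $\theta_s(j)>P_t+\delta+U$, or let $J=1$ if there is none. Keep the first $J$ candidates.
3. Order the remaining candidates at random once more, and take the first.

A higher price thus leads to a deeper cut.

**THEOREM 3.** *For every $\mathbf p$ and $\delta\ge0$, every $\delta$-equilibrium of the shuffle-and-cut rule has success probability at least*

$$\rho_T(n)\,p^*-\lambda(1+H_{n-1}).$$

PROOF. From (1) and the identity $\sum_{i=2}^j(H_{i-1}+1)=jH_{j-1}$, we have

$$\theta_s(j)=\frac1j\sum_{i=1}^j\big(\theta_{s-1}(i)-\lambda\mathbb 1_{i>1}\big).\tag{2}$$

Let $a$ be a best action, and work on the event $m\le p^*$. Count the final ordering as round $T+1$, with $V_{T+1}=p_A$. We claim that if $a$ is in position $i$ in round $t\ge2$, and $s=T+1-t$, then

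$$V_t\ge\theta_s(i)-\lambda\mathbb 1_{i>1}.$$

For $s=0$ the right side is $m$ when $i=1$ and negative otherwise, so the claim holds.

Let $s\ge1$. By induction and (2), a cut at any $j\ge i$ gives an expected value of at least $\theta_s(j)$.

Suppose $i>1$. If $P_t+\delta+\eta<\theta_s(i)$, then every possible cut has $J\ge i$ and $\theta_s(J)>P_t+\delta$. This gives $V_t>P_t+\delta$, which is impossible. Hence $V_t\ge P_t-\delta\ge\theta_s(i)-\lambda$.

Suppose $i=1$. If some cut $j\ge2$ has positive probability, then $\theta_s(1)=m\ge\theta_s(j)>P_t+\delta$. Every possible cut then has $\theta_s(J)>P_t+\delta$, which is again impossible. Hence $J=1$ and $V_t\ge m$. This proves the claim.

By the claim and (2), on the event $m\le p^*$ we have $V_1\ge\theta_T(n)>P_1+\delta$. That event therefore has probability zero. So $m>p^*$ almost surely, and

$$V_1\ge P_1-\delta=\theta_T(n)-\lambda\ge\rho_T(n)\,p^*-\lambda(1+H_{n-1}).\qquad■$$

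**COROLLARY 1.** *For all $n\ge2$ and $T\ge1$,*

$$1-\rho_{T+1}(n)\le R(n,T,0)\le1-\rho_T(n)\le(n-1)2^{-T}.$$

*If $T=\ln n+z\sqrt{\ln n}+O(1)$ with $z$ fixed, then $R(n,T,0)\to1-\Phi(z)$ as $n\to\infty$, where $\Phi$ is the standard normal distribution function.*

PROOF. The first two inequalities are Theorems 2 and 3 with $\eta\to0$. The third follows from Markov's inequality, because each step of the chain halves $\mathbb E[K_s-1]$.

A step from $K_s$ can be drawn by scanning $j=K_s,K_s-1,\dots$ and stopping at $j$ with probability $1/j$. So the time to reach 1 from $n$ is $1+\sum_{j=2}^nG_j$, where the $G_j$ are independent and $\Pr[G_j\ge r]=j^{-r}$. The variable $G_j$ has mean $1/(j-1)$, variance $j/(j-1)^2$, and third moment $O(1/j)$. The total therefore has mean and variance $\ln n+O(1)$, and Lyapunov's central limit theorem applies. ■

The gap of one reading is the reading spent on choosing $m$. A principal who knows $p^*$, but not which action attains it, can set $m=p^*$ at the start. She then matches Theorem 2 as $\eta\to0$.

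## 3. MARKETS WITH A SPREAD

When $\delta>0$, the guarantee of the shuffle-and-cut rule drops by about $2\delta\ln n$. In this section we show that a loss of this order is unavoidable with $O(\log n)$ readings, and that a more patient principal can do much better.

### 3.1 An impossibility result for mispriced contracts

**THEOREM 4.** *Let $\delta>0$, and let $k\ge0$ be an integer with $2\delta(k+1)\le1$. Then*

$$R(n,T,\delta)\ge2\delta\left(k+1-\frac1n\binom{T+k+1}{k}\right).$$

PROOF. Fix a rule, and let $w^a$ be given by Lemma 2 for $\mathbf 1_a$. Put $u_j=1-2\delta j$ for $1\le j\le k+1$. We claim that if $r$ readings remain after $h$, then

$$\sum_a\big(w^a(h)-u_j\big)_+\le2\delta\binom{j+r}{r+1}.\tag{3}$$

For $r=0$ the numbers $w^a(h)$ sum to 1, so the left side is at most $1-u_j=2\delta j$.

Let $r\ge1$ and $g=(h,\sigma)$. Define $f_i(w)=\min\{(w-u_i)_+,2\delta\}$ and $x_i=u_i+\delta$. Then

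$$f_i(w^a(g))\le f_i(w^a(g,x_i)).$$

Indeed, if $w^a(g,x_i)>u_i+2\delta$, the right side takes its maximum value. Otherwise Lemma 2(b) gives $w^a(g)\le\max\{w^a(g,x_i),u_i\}$.

For $w\le1$ we have $(w-u_j)_+=\sum_{i=1}^jf_i(w)$. Applying the induction hypothesis at each $(g,x_i)$ gives

$$\sum_a\big(w^a(g)-u_j\big)_+\le2\delta\sum_{i=1}^j\binom{i+r-1}{r}=2\delta\binom{j+r}{r+1}.$$

Averaging over $\sigma$ and using convexity proves (3).

Take $h=\emptyset$ and $j=k+1$. Some action has $w^a(\emptyset)\le u_{k+1}+\frac{2\delta}n\binom{T+k+1}{k}$, and Lemma 2(c) finishes the proof. ■

### 3.2 The proposal rule

The binomial coefficient suggests naming actions by long binary strings with few ones. We now build a rule that decides such a string bit by bit and pays for the spread only on the ones.

Let $1\le k\le c\le T-1$ and $n\le\sum_{i\le k}\binom ci$. A *label* is a string of $c$ bits with at most $k$ ones. Assign an action to every label, so that each action has at least one label. For a prefix $z$, let $|z|$ be its length and $\|z\|$ its number of ones. Call $z$ *finished* if $|z|=c$ or $\|z\|=k$. A finished prefix extends to only one label.

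Let $\beta_s(\ell)$ be the probability of at least $\ell$ heads in $s$ fair coin tosses. For a target $m\ge0$, define

$$\tau_s(z)=m\,\beta_s(c-|z|)-3\lambda(k-\|z\|).$$

*Definition 5.* The *proposal rule* proceeds as follows.

1. Read $P_1$ after an empty announcement. Choose $m$ so that $\tau_{T-1}(\emptyset)=P_1+\delta+\eta$. Start from the empty prefix.
2. For $t=2,\dots,T$, announce the current prefix $z$ and a fair random bit $\xi$, and read $P_t$. If $z$ is unfinished and
$$P_t+\delta+U\ge\tau_{T-t}(z)+\lambda\xi,$$
accept the proposal and append $\xi$ to $z$. Otherwise leave $z$ unchanged.
3. Pad $z$ with zeros, and take the action with that label.

**THEOREM 5.** *For $c$ and $k$ as above, every $\mathbf p$, and every $\delta\ge0$, every $\delta$-equilibrium of the proposal rule has success probability at least*

$$\beta_{T-1}(c)\,p^*-(3k+1)\lambda.$$

PROOF. Fix a label of a best action, and work on the event $m\le p^*$. Suppose the current prefix $z$ agrees with this label, $s$ readings remain, and the next bit has not yet been proposed. Call the conditional success probability at this point the *worth* of $z$. We claim that:

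- a finished $z$ has worth at least $\tau_s(z)$;
- an unfinished $z$ has worth at least $\tau_s(z)+\lambda b$, where $b$ is the label's next bit.

A finished prefix has worth $p^*\ge m\ge\tau_s(z)$. For an unfinished prefix and $s=0$, the claimed bound is negative.

Now let $z$ be unfinished with $s+1$ readings remaining. From the definition of $\tau$ and the recursion $\beta_{s+1}(\ell)=\frac12(\beta_s(\ell-1)+\beta_s(\ell))$, we have

$$\tau_s(zb)\ge\tau_s(z)+3\lambda b,\qquad\tau_s(zb)+\tau_s(z)=2\tau_{s+1}(z)+3\lambda b.\tag{4}$$

Let $\xi$ be the proposed bit and $x$ the price.

*Case $\xi=b$.* By induction and (4), the resulting prefix has worth at least $\tau_s(z)+\lambda b$, whether the proposal is accepted or not. Therefore $x+\delta\ge\tau_s(z)+\lambda b$. So the proposal is surely accepted, and the value is at least $\tau_s(zb)$.

*Case $\xi\ne b$.* If acceptance has probability zero at the price $x$, then by induction the value is at least $\tau_s(z)+\lambda b$. Otherwise $x+\delta+\eta\ge\tau_s(z)+\lambda(1-b)$, and the value is at least $x-\delta\ge\tau_s(z)-\lambda b$. Either way, the value is at least $\tau_s(z)-\lambda b$.

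The two cases are equally likely. By (4), the worth of $z$ is at least

$$\tfrac12\big(\tau_s(zb)+\tau_s(z)-\lambda b\big)=\tau_{s+1}(z)+\lambda b.$$

This proves the claim.

On the event $m\le p^*$, the claim gives $V_1\ge\tau_{T-1}(\emptyset)>P_1+\delta$, which is impossible. So $m>p^*$ almost surely. The theorem follows from $V_1\ge P_1-\delta=\tau_{T-1}(\emptyset)-\lambda$. ■

**COROLLARY 2.** *Let $0<\delta\le1/2$ and $1\le k\le c$. If $n\le\sum_{i\le k}\binom ci$ and $T\ge\max\{4c,\,8\ln(1/\delta)\}$, then the proposal rule with $\eta=\delta$ has regret at most $(9k+4)\delta$.*

PROOF. Hoeffding's inequality gives $1-\beta_{T-1}(c)\le e^{-T/8}\le\delta$. Apply Theorem 5 with $\lambda=3\delta$. ■

In particular, the actions may be all sets of at most $k$ projects out of $c$. The success probability may be any function of the set. The rule considers one project at a time and still approaches the best set, because each price anticipates the later decisions.

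### 3.3 The optimal trade-off

The two bounds match.

**THEOREM 6.** *Let $n\ge2$, $0<\delta\le1/2$, and $T\ge20\log_2(n/\delta)$. Then, with absolute implied constants,*

$$R(n,T,\delta)=\Theta\left(\min\left\{1,\ \delta+\frac{\delta\log_2n}{\log_2(T/\log_2n)}\right\}\right).$$

PROOF. Put $L=\log_2n\ge1$ and $Q=T/L\ge20$.

For the upper bound, take $c=\lfloor T/4\rfloor\ge T/5$ and $k=\lceil L/\log_2(Q/10)\rceil\le2L$. Then $c/k\ge Q/10\ge2$, so

$$\binom ck\ge(Q/10)^k\ge n.$$

Also $k\le1+5L/\log_2Q$. Apply Corollary 2, and note that regret never exceeds 1.

For the lower bound, Theorem 4 with $k=0$ gives $R\ge\delta$. Let $k_0=L/(4\log_2Q)$. The function $k\mapsto(2eT/k)^k$ increases for $k\le2T$. So for integers $1\le k\le k_0$,

$$\binom{T+k+1}{k}\le\left(\frac{2eT}{k}\right)^k\le(8eQ\log_2Q)^{k_0}\le Q^{4k_0}=n.$$

Put $y=\min\{k_0,\,1/(2\delta)-1\}$. Theorem 4 now gives $R\ge2\delta\lfloor y\rfloor$. Together with $R\ge\delta$, this yields

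$$R\ge\tfrac12\delta(1+y)=\tfrac12\min\{\delta(1+k_0),\,1/2\}.\qquad■$$

Within the range of the theorem, the optimal regret is therefore of order $\min\{1,\delta\log n\}$ when $T=O(\log n)$. It is of order $\delta$ once $T$ reaches any fixed positive power of $n$.

## 4. ALTERNATIVE MARKET MODELS

So far, prices have been disciplined by price-taking traders who learn nothing while the rule runs. We now relax each of these assumptions in turn.

### 4.1 Strategic buyers

Let $1/\delta$ be a positive integer. In the *auction game*, one contract is sold after each announcement to a new group of at least two risk-neutral buyers. They know $\mathbf p$, observe the whole past, and care only about their profit on this contract. They bid simultaneously from $\{0,\delta,2\delta,\dots,1\}$. The highest bidder wins and pays her bid, and ties are settled by a fixed priority order. The principal reads the winning bid.

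Buyers thus take full account of their effect on the decision. The game is finite, so it has a subgame perfect equilibrium, possibly in mixed strategies.

**THEOREM 7.** *Under the proposal rule, the guarantee of Theorem 5 holds in every subgame perfect equilibrium of the auction game.*

PROOF. Two facts hold at every auction, on or off the equilibrium path.

(i) *Given any winning bid $x$ of positive probability, the conditional success probability is at least $x$.* Bidding zero never loses money. So each buyer's expected profit from any bid she uses is nonnegative. Summing over the buyers who may win with the bid $x$ gives (i).

(ii) *Let $x_0$ be the lowest winning bid of positive probability. If $x_0<1$, then after some bid profile with winning bid $x_0+\delta$, the success probability is at most $x_0+\delta$.* When all buyers make their lowest equilibrium bids, the winning bid is $x_0$ and some buyer loses. Her lowest bid loses against all equilibrium bids of the others, so her equilibrium profit is zero. A bid of $x_0+\delta$ wins with positive probability, and it would be strictly profitable if (ii) failed.

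We repeat the induction of Theorem 5 in every subgame with $m\le p^*$. In the case $\xi=b$, the success probability is at least $\tau_s(z)+\lambda b$ after every bid profile. Hence $x_0+\delta\ge\tau_s(z)+\lambda b$, by (ii) if $x_0<1$ and trivially if $x_0=1$. So the proposal is surely accepted. In the case $\xi\ne b$, we condition on the winning bid $x$, and (i) supplies the lower bound $x-\delta$ on the value. The induction used no other property of prices.

It remains to treat the first auction. If $x_0=1$, we are done by (i). Otherwise, the target set by the reading $x_0+\delta$ must exceed $p^*$. If it did not, that reading would always give success probability at least $x_0+2\delta+\eta$, contrary to (ii). Therefore

$$x_0+\lambda>\beta_{T-1}(c)\,p^*-3k\lambda.$$

By (i), the success probability is at least $x_0$. ■

### 4.2 News during the decision

Now let $\mathbf p$ be random, and let the filtration reveal information about it in any way. We extend Definition 2 by requiring that the laws in condition 2 still hold when we also condition on $\mathbf p$. This says that the principal's coins are independent of the truth. When news comes from exogenous signals with finitely many values, the proof of Lemma 1 gives an equilibrium, with prices indexed by signals as well as announcements.

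Price thresholds are now unreliable, because a price change may reflect either the announcement or the news. We instead use a rule whose scores respond linearly to price changes, so that the effect of news averages out. It resembles gradient estimation by random perturbation [Spall, 1992].

Let $d=\lceil\log_2n\rceil$. Assign an action to every label in $\{-1,1\}^d$, so that each action has a label. Fix $0<\epsilon\le1/4$, and put

$$\alpha=1-\epsilon^2,\qquad N=\lceil\epsilon^{-2}\ln(1/\epsilon)\rceil,\qquad\gamma_r=\sqrt{\epsilon/(2\alpha^r)}.$$

*Definition 6.* The *reaction rule* takes an initial reading and then runs $d$ blocks of $N$ rounds, so $T=1+dN$. Block $j$ has a score $S_j$, initially zero. In a round $t$ of block $j$ that is followed by $r$ more rounds of that block, the principal announces a fair sign $\xi_t\in\{-1,1\}$, reads $P_t$, and adds

$$\gamma_r\,\xi_t\,(\epsilon+P_t-P_{t-1})$$

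to $S_j$. At the end she independently sets each bit $j$ to $+1$ with probability $1/2+S_j$, truncated to $[0,1]$. She takes the action with the resulting label.

**THEOREM 8.** *Let $0<\epsilon\le1/4$ and $\delta\le\epsilon^2$. For every distribution of $\mathbf p$, every $\delta$-equilibrium with news of the reaction rule satisfies*

$$\mathbb E[p_A\mid\mathcal F_1]\ge\max_a\mathbb E[p_a\mid\mathcal F_1]-8d\,\epsilon\ln(1/\epsilon).$$

PROOF. Fix an action $a$ with label $z$. Put $M_t=\mathbb E[p_a\mid\mathcal F_t]$ and $\varphi(v)=v+\epsilon v(1-v)$. After reading $t$, let $S_j(t)$ be the score of block $j$, and let $r_j(t)$ be the number of its rounds still to come. We prove by backward induction that

$$\varphi(V_t)\ge M_t-\sum_j\alpha^{r_j(t)}\big(z_j-S_j(t)\big)^2-6\epsilon^3(T-t).\tag{5}$$

At $t=T$, bit $j$ differs from $z_j$ with probability at most $(1/2-z_jS_j)_+\le(z_j-S_j)^2$. A union bound gives (5).

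Assume (5) at $t\ge2$, where round $t$ belongs to block $j$, and condition on $\mathcal F_{t-1}$. Write

$$q=\alpha^{r_j(t)},\qquad\gamma=\gamma_{r_j(t)},\qquad y=z_j-S_j(t-1),$$

$$\Delta=V_t-V_{t-1},\qquad G=\epsilon+P_t-P_{t-1},\qquad\omega=2q\gamma y.$$

Then $q\gamma^2=\epsilon/2$, $\omega^2=2\epsilon qy^2$, and $|G-\epsilon-\Delta|\le2\delta$. Let $Y\ge0$ be the sum of $6\epsilon^3(T-t)$ and the terms of (5) from the other blocks. It is $\mathcal F_{t-1}$-measurable. Expanding both sides of (5) gives

$$\varphi(V_{t-1})+\varphi'(V_{t-1})\Delta-\epsilon\Delta^2\ \ge\ M_t-Y-qy^2+\omega\xi_tG-\tfrac\epsilon2G^2.\tag{6}$$

If $\alpha qy^2\ge1$, then (5) holds at $t-1$ because its right side is at most zero. Otherwise $\omega^2<2\epsilon/\alpha<9/16$. Since $3/4\le\varphi'\le5/4$ on $[0,1]$, the number $\nu=\omega/\varphi'(V_{t-1})$ then satisfies $|\nu|<1$. So

$$\tilde{\mathbb E}[X]=\mathbb E\big[(1+\nu\xi_t)X\mid\mathcal F_{t-1}\big]$$

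is an expectation under a probability measure.

The sign $\xi_t$ is fair given $\mathcal F_{t-1}$ and $\mathbf p$, and $\Delta$ has conditional mean zero. Therefore

$$\tilde{\mathbb E}[M_t]=M_{t-1},\qquad\tilde{\mathbb E}[\xi_t]=\nu,\qquad\tilde{\mathbb E}[\Delta]=\nu\,\tilde{\mathbb E}[\xi_t\Delta].$$

Substitute into (6) the bounds

$$\omega\xi_tG\ge\epsilon\omega\xi_t+\omega\xi_t\Delta-2\delta|\omega|,\qquad G^2\le2\Delta^2+2(\epsilon+2\delta)^2,$$

and apply $\tilde{\mathbb E}$. All terms containing $\Delta$ cancel, leaving

$$\varphi(V_{t-1})\ge M_{t-1}-Y-qy^2+\epsilon\omega\nu-2\delta|\omega|-\epsilon(\epsilon+2\delta)^2.$$

Now $\omega\nu\ge\frac45\omega^2$ and $2\delta|\omega|\le\frac3{10}\epsilon\omega^2+\frac{10}3\delta^2/\epsilon$. Since $\delta\le\epsilon^2$, the last three terms sum to at least

$$\tfrac12\epsilon\omega^2-6\epsilon^3=\epsilon^2qy^2-6\epsilon^3.$$

This proves (5) at $t-1$.

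At $t=1$ all scores are zero and $\alpha^N\le\epsilon$. Hence

$$V_1\ge M_1-\epsilon/4-d\epsilon-6\epsilon^3dN\ge M_1-8d\,\epsilon\ln(1/\epsilon).$$

The action $a$ was arbitrary. ■

For $0<\delta\le1/16$, taking $\epsilon=\sqrt\delta$ gives a loss of $O(\sqrt\delta\log(1/\delta)\log n)$. The theorem also applies when traders have different information. We may take $(\mathcal F_t)$ to be the information of any trader who sees the public history and cannot expect to gain more than $\delta$ at the posted prices. The principal does nearly as well as that trader could have done on her initial information, without knowing who she is.

## 5. CONCLUSION

We have shown that a principal who can commit to random announcements can choose well among many actions from one unconditional price. When traders know the success probabilities, we determined the optimal worst-equilibrium regret of continuous rules to within one reading for exact prices. For prices with error $\delta$ and $T\ge20\log_2(n/\delta)$, we determined it to within a constant factor. We also proved guarantees for competing short-lived buyers and for markets with news.

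Several questions remain. Our strategic result concerns auctions. It does not cover the setting of Othman and Sandholm's example, in which a trader moves an automated market maker in either direction. Nor does it cover large traders who carry positions from one reading to the next. Our guarantees apply in those markets if other traders keep the price within $\delta$ of value, and it would be useful to know when they do.

We have not shown that the $\sqrt\delta$ dependence under news is necessary. Theorem 8 also compares the principal with each trader separately, and we do not know when one price can match the traders' pooled information. Finally, our rules sometimes require the principal to discard an action that the price suggests is good. How much survives with weaker commitment is open.

## References

- D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica*, 60(5):993–1008, 1992.
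- B. Bernanke and M. Woodford. Inflation forecasts and monetary policy. *Journal of Money, Credit and Banking*, 29(4):653–684, 1997.
- P. Bond, I. Goldstein, and E. S. Prescott. Market-based corrective actions. *Review of Financial Studies*, 23(2):781–820, 2010.
- Y. Chen, I. Kash, M. Ruberry, and V. Shnayder. Eliciting predictions and recommendations for decision making. *ACM Transactions on Economics and Computation*, 2(2), 2014.
- D. Duffie and C. Huang. Implementing Arrow-Debreu equilibria by continuous trading of few long-lived securities. *Econometrica*, 53(6):1337–1356, 1985.
- C. Harris, P. Reny, and A. Robson. The existence of subgame-perfect equilibrium in continuous games with almost perfect information: A case for public randomization. *Econometrica*, 63(3):507–544, 1995.
- R. Hudson. Joint scoring rules: Competition between agents avoids performative prediction. In *AAAI*, 2025.
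- C. Oesterheld and V. Conitzer. Decision scoring rules. In *WINE*, 2020.
- C. Oesterheld, J. Treutlein, E. Cooper, and R. Hudson. Incentivizing honest performative predictions with proper scoring rules. In *UAI*, 2023.
- A. Othman and T. Sandholm. Decision rules and decision markets. In *AAMAS*, pages 625–632, 2010.
- D. Reinstein and J. Song. Listen to the market, hear the best policy decision, but don't always choose it. Working paper, 2019.
- J. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*, 37(3):332–341, 1992.
- Q. Valenzuela-Stookey and F. Poggi. Market-based mechanisms. Working paper, 2021.
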